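# Drift of the Free Variables in Partial Extremum Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the variables $z$ that are left free when extremum seeking is performed with respect to variables $y$, $\dim y\ge2$. For plants $\dot y=u$, $\dot z=h(y)u$, we consider real-analytic time-periodic controllers of finite order that measure only the cost and have an exponentially stable periodic regime. If $h$ is polynomial and not a gradient, as for the Brockett integrator, every such controller makes $z$ grow linearly for a generic cost. For $\dim y=2$ and analytic $h$, we find all plants for which the growth can be avoided on an open set of costs, and the exact number of controller states required. The obstruction disappears for $C^\infty$ controllers. For plants linear in $\dim y$ inputs that act independently on $y$, fast sequential dithers make the whole state converge to a periodic motion near a nondegenerate set of minima. The Brockett integrator and the unicycle serve as examples.

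## 1 Introduction

An extremum seeking controller probes an unknown cost with oscillating inputs. In the standard schemes [2–5], the oscillations persist after a neighborhood of the minimum has been reached. Grushkovskaya and Zuyev [1] introduced the partial version of this problem, in which only a part $y$ of the state $(y,z)$ is optimized. They proved practical asymptotic stability with respect to $y$, under an extendability assumption on $z$. Their first example is the Brockett integrator with a cost depending on the two directly actuated coordinates. There, $z$ accumulates the area swept by $y$, so an arbitrarily small residual oscillation can carry $z$ to infinity. This raises the question: *can a controller keep probing the cost without making the free variables drift?*

The conversion of oscillations into steady motion is a classical effect. It is exploited in pattern generation [11] and underlies the repeatability problem for redundant manipulators [12]. In extremum seeking, it is hard to exclude by design, because the unknown cost shapes the residual loop. The oscillations can be made to vanish if the minimal value is known [5, 6] or is approached by a decreasing upper bound [7], but these schemes give up persistent probing. Nonholonomic plants are treated in [8, 9] by exciting additional Lie brackets, and periodic regimes of scalar schemes are analyzed in [10]. We know of no earlier treatment of the above question.

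Our contribution has three parts. First, for polynomial nonholonomic plants of the form (1) below, no real-analytic periodic cost feedback with an exponentially stable regime can remove the drift on an open set of costs. This holds for all commensurate frequencies, gains and filters. Second, for two inputs, we describe exactly which analytic plants of this form admit such a feedback, and of what order. Third, we prove that one memoryless $C^\infty$ design from the class considered in [1] removes the drift for all these plants and many others. It uses the sequential dithers of Wildhagen et al. [13], who studied their learning dynamics for static maps.

Section 1.1 fixes the terminology. Analytic controllers are treated in Section 2.1, and sequential dithers in Section 2.2. Section 3 contains examples, and the longer proofs are in the appendices.

### 1.1 Notations and definitions

Consider the plant
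$$\dot y=u,\qquad \dot z=h(y)u,\qquad y\in\mathbb R^m,\ z\in\mathbb R,\ m\ge2,\tag{1}$$
where the row vector $h$ is real analytic on $\mathbb R^m$. Its *curvature* is the two-form $\omega(v,w)=(\partial_vh)w-(\partial_wh)v$. For $m=2$, we identify $\omega$ with $\kappa=\partial_1h_2-\partial_2h_1$. If $\omega\equiv0$, then $z$ is a function of $y$ up to a constant and cannot drift.

Costs $J(y)$ belong to $C^\infty(\mathbb R^m)$, with the topology of locally uniform convergence of all derivatives. A *controller of order* $k\ge0$ has the form
$$u=\tilde u(t,\eta,J(y)),\qquad \dot\eta=\tilde a(t,\eta,J(y)),\qquad \eta\in\mathbb R^k.\tag{2}$$
Here $F(t,\eta,c)=(\tilde u,\tilde a)$ is smooth on an open set and $T$-periodic in $t$, where $T$ need not be the least period. The controller is *analytic* if $F$ is real analytic. The vector $\xi=(y,\eta)$ satisfies
$$\dot\xi=F(t,\eta,J(y)).\tag{3}$$
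We write $e^{sf}$ for the flow of a vector field $f$, $L_f$ for the derivative along $f$, and $[f,g]=L_fg-L_gf$.

**Definition 1.** A *regime* is a $T$-periodic solution of (3) whose Floquet multipliers lie in the open unit disk. A *branch* is a continuous family of regimes $\xi_J=(y_J,\eta_J)$, indexed by the costs $J$ in a nonempty open set $\mathcal U$. Its *drift* is
$$\Delta_h(J)=\int_0^Th(y_J(t))\,\dot y_J(t)\,dt .$$
The controller *cancels the drift* of (1) if $\Delta_h\equiv0$ on some branch.

By the implicit function theorem, every regime belongs to a branch, which is locally unique and depends differentiably on $J$. Every solution attracted by $\xi_J$ converges to it exponentially, and therefore
$$z(t)=\Delta_h(J)\,t/T+O(1),\qquad t\to\infty .$$

## 2 Main results

### 2.1 Analytic controllers

**Problem 1.** Given a plant (1), find a controller (2) that cancels its drift.

This is a weak requirement: the designer may know $h$ exactly, and the set $\mathcal U$ may be arbitrarily small. Nevertheless, it often cannot be met by analytic controllers.

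**Theorem 1.** *Let $h$ be polynomial and $\omega\not\equiv0$. For any analytic controller (2) of any order, and any of its branches, the set $\{J\in\mathcal U:\Delta_h(J)\neq0\}$ is open and dense in $\mathcal U$.*

The proof is in Appendix B and rests on the lemmas of Appendix A. Only the values of $J$ near the orbit matter. Hence the drift can be produced by an arbitrarily small compactly supported change of the cost, which preserves properties such as strong convexity.

For two inputs, Problem 1 has a complete solution. Let $V_\kappa$ be the real linear span of $\kappa$ and its partial derivatives of all orders.

**Theorem 2.** *Let $m=2$ and $\kappa\not\equiv0$. An analytic controller of order $k$ that cancels the drift of (1) exists if and only if*
$$1\notin V_\kappa\qquad\text{and}\qquad \dim V_\kappa\le k+1 .\tag{4}$$
*Moreover, suppose that (4) holds, $\rho>0$, and $\mathcal J$ is a compact set of costs with $\nabla J(0)=0$, $\nabla^2J(0)>0$. Then a single analytic controller of order $k$ has the following properties:*

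- *2.1) for each cost $J(\cdot-y^*)$ with $J\in\mathcal J$, $y^*\in\mathbb R^2$, it has a regime with $\|y(t)-y^*\|<\rho$ for all $t$;*
- *2.2) all its regimes have zero drift, for every plant (1) with curvature in $V_\kappa$.*

The proof is in Appendix C. The space $V_\kappa$ is finite-dimensional exactly when $\kappa$ is a finite sum $\sum_jP_j(y)e^{a_j\cdot y}$ with nonzero polynomials $P_j$ and distinct $a_j\in\mathbb C^2$. The condition $1\notin V_\kappa$ then says that no $a_j$ is zero. The bound on $k$ is in the spirit of the internal model principle [14].

Measuring $y$ in addition to the cost does not yield an analytic controller that works for all plants. The next statement is proved in Appendix A.

**Corollary 1.** *Let the analytic function $F$ in (3) depend on $y$ as well. Suppose that the derivative of $J\mapsto y_J(0)$ has rank at least two along a branch. Then, for each $J$ in an open dense subset of $\mathcal U$, there is a polynomial $h$ with $\Delta_h(J)\ne0$.*

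### 2.2 Sequential dithers

We now turn to the more general plant
$$\dot x=\sum_{i=1}^mf_i(x)u_i,\qquad x=(y,z)\in\mathbb R^m\times\mathbb R^{n-m},\tag{5}$$
with $f_i\in C^\infty$. The cost $J\in C^\infty(\mathbb R^n)$ may depend on $z$, and its set of minima is $D^*=\{x:y=y^*\}$. We use the controls
$$u_i=\frac1{\sqrt\varepsilon}\Big(g_1(J(x))\,w_i\big(\tfrac t\varepsilon\big)+g_2(J(x))\,w_{i+m}\big(\tfrac t\varepsilon\big)\Big).\tag{6}$$
Here $g_1,g_2$ are smooth and $g_1g_2'-g_2g_1'=-1$, as in [5]; one may take $g_1=\sin$, $g_2=\cos$. The dithers are smooth, $1$-periodic and of zero mean, and
$$\int_0^1w_{i+m}(\theta)\int_0^\theta w_i(s)\,ds\,d\theta=1 .$$
They are *sequential*: on $[0,1]$, both $w_i$ and $w_{i+m}$ vanish outside $[\frac{i-1}m,\frac im]$. The Lie bracket system is
$$\dot{\bar x}=-\sum_{i=1}^mf_i(\bar x)L_{f_i}J(\bar x).\tag{7}$$

**Assumption 1.** The set $D_0\subset\mathbb R^n$ is compact. Each solution of (7) starting in $D_0$ converges to some $x^*\in D^*$ at which $\partial_y^2J$ is positive definite and the $y$-components of $f_1,\dots,f_m$ are linearly independent.

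The proof below shows that this assumption holds for a small closed ball around any such $x^*$.

**Theorem 3.** *Under Assumption 1, there are $C,\lambda,\bar\varepsilon>0$ with the following property. If $0<\varepsilon<\bar\varepsilon$ and $x(0)=\bar x(0)\in D_0$, then the solution of (5)–(6) satisfies*
$$\|x(t)-\bar x(t)\|\le C\sqrt\varepsilon,\qquad \|x(t)-x_\infty(t)\|\le Ce^{-\lambda t}\qquad\text{for all }t\ge0,$$
*where $x_\infty$ is an $\varepsilon$-periodic solution depending on $x(0)$.*

Thus the Lie bracket approximation holds for all time in all variables, although (7) is only partially asymptotically stable.

**Proof.** Put $\mu=\sqrt\varepsilon$ and $\theta=t/\varepsilon$. During the $i$th part of a period, only $u_i$ acts. A solution that begins this part at $x$ has the form $e^{sf_i}(x)$, where
$$\frac{ds}{d\theta}=\mu\big(g_1w_i(\theta)+g_2w_{i+m}(\theta)\big)$$
and $g_1,g_2$ are evaluated at $J(e^{sf_i}(x))$. The final value of $s$ is smooth in $(x,\mu)$. Two Picard iterations show that it equals $\mu^2(g_1g_2'-g_2g_1')L_{f_i}J(x)+O(\mu^3)$. We may therefore write it as $-\varepsilon G_i(x,\mu)$, with $G_i$ smooth and $G_i(x,0)=L_{f_i}J(x)$.

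Let $G=(G_1,\dots,G_m)^\top$, $f=(f_1,\dots,f_m)$ and $S_{il}=L_{f_l}L_{f_i}J$. Put $x^j=x(j\varepsilon)$ and $G^j=G(x^j,\mu)$. By induction on $i$, each of the $m$ net displacements within a period is $O(\varepsilon\|G^j\|)$. Hence, uniformly on compact sets,
$$\begin{aligned}x^{j+1}&=x^j-\varepsilon f(x^j)G^j+O(\varepsilon\mu\|G^j\|),\\ G^{j+1}&=\big(I-\varepsilon S(x^j)\big)G^j+O(\varepsilon\mu\|G^j\|).\end{aligned}\tag{8}$$
Both remainders vanish with $G^j$, which is what prevents the drift. The same relations hold for $\bar x^j=\bar x(j\varepsilon)$ and $\bar G^j=G(\bar x^j,0)$.

Let $x^*$ be as in Assumption 1. Since $\nabla J=0$ on $D^*$, we have $S(x^*)=\tilde f^\top(\partial_y^2J)\tilde f>0$, where $\tilde f$ is the $y$-block of $f$. Thus there are $\lambda>0$ and a ball around $x^*$ on which $\|I-\varepsilon S\|\le1-2\lambda\varepsilon$ for small $\varepsilon$. In this ball, $\|G^{j+1}\|\le\varrho\|G^j\|$ with $\varrho=1-\lambda\varepsilon$, so the steps of $x^j$ have total length $O(\|G^0\|)$.

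As $G(x^*,0)=0$, sequences starting in a smaller concentric ball $B'$ stay in the original one when $\varepsilon$ is small. They converge at the rate $\varrho^j$ to fixed points of the period map. This gives the second estimate in $B'$. The same argument applies to $\bar x^j$.

For $x^0,\bar x^0\in B'$, put $a_j=\|x^j-\bar x^j\|$ and $b_j=\|G^j-\bar G^j\|$. By (8),
$$a_{j+1}\le a_j+C\varepsilon b_j+C\varepsilon\varrho^j(a_j+\mu),\qquad b_{j+1}\le\varrho b_j+C\varepsilon\varrho^j(a_j+\mu).$$
Hence $v_j=a_j+(C/\lambda)b_j+\mu$ satisfies $v_{j+1}\le(1+C'\varepsilon\varrho^j)v_j$. It follows that $a_j\le e^{C'/\lambda}v_0=O(a_0+\mu)$.

Finally, each point of $D_0$ has a compact neighborhood that the flow of (7) carries into some open ball $B'$ in finite time. On that time interval, (8) and the discrete Gronwall inequality give $a_j=O(\mu)$. Finitely many such neighborhoods cover $D_0$. Within one period, solutions move by $O(\mu)$ and depend on their initial values with a uniform Lipschitz constant. Both estimates follow. $\square$

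**Remark 1.** For the plant (1), the period map of $y$ is $y-\varepsilon\nabla J(y)+O(\varepsilon^{3/2})$ in $C^1$. So (6) has a regime near each nondegenerate minimum for small $\varepsilon$. Along any regime, $y$ runs back and forth along $m$ segments. Hence (6) solves Problem 1 for all $h$ at once, and analyticity cannot be replaced by $C^\infty$ smoothness in Section 2.1.

## 3 Examples

### 3.1 The Brockett integrator

Consider
$$\dot y_1=u_1,\qquad\dot y_2=u_2,\qquad\dot z=y_2u_1-y_1u_2 .$$
Here $\kappa=-2$, so Theorem 1 applies. The drift may be invisible in the Lie bracket system. Take the bounded controls of [4],
$$u_i=\sqrt{2k_i\nu}\,\cos\big(k_i\nu t+J(y)\big),\qquad (k_1,k_2)=(2,3),$$
and a cost with a nondegenerate minimum at $y^*$. The Lie bracket system is (7), and its $z$-component converges when $\bar y(0)$ is near $y^*$.

Put $\mu=\nu^{-1/2}$, $\theta=\nu t$, $y=y^*+\mu Y$, $\psi_i=k_i\theta+J(y^*)$ and $Q(Y)=\frac12Y^\top\nabla^2J(y^*)Y$. Then
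$$\frac{dY_i}{d\theta}=\sqrt{2k_i}\,\big(\cos\psi_i-\mu^2Q(Y)\sin\psi_i\big)+O(\mu^3).$$
Let $Y_i^0=\sqrt{2/k_i}\,\sin\psi_i$. The averaged equation for $Y-Y^0$ is linear, with matrix $-\mu^2\nabla^2J(y^*)$. Hence there is a regime $Y=Y^0+O(\mu)$. The loop $Y^0$ encloses zero signed area, and integration by parts gives
$$\oint Y_1\,dY_2=-2\mu^2\sqrt{k_1k_2}\Big(\frac1{k_1}-\frac1{k_2}\Big)\int_0^{2\pi}Q(Y^0)\sin\psi_1\sin\psi_2\,d\theta+O(\mu^3).$$
The leading term equals $-\frac\pi3\mu^2\,\partial_1\partial_2J(y^*)$. Since $\Delta_h=-2\mu^2\oint Y_1\,dY_2$ and $T=2\pi\mu^2$, we obtain
$$\lim_{t\to\infty}\frac{z(t)}t=\frac{\partial_1\partial_2J(y^*)}{3\nu}+O(\nu^{-3/2}).$$
Thus the mixed derivative of the unknown cost drives $z$. Other frequencies or analytic filters may reduce this rate, but by Theorem 1 they cannot make it vanish on a branch. Under (6) it is exactly zero.

### 3.2 The unicycle

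Let $y_1$ be the heading and $y_2$ the signed distance rolled, and let the cost depend on these two variables. The position obeys
$$\dot z_1=u_2\cos y_1,\qquad \dot z_2=u_2\sin y_1 .$$
For both coordinates, $V_\kappa=\operatorname{span}\{\cos y_1,\sin y_1\}$. By Theorem 2, no memoryless analytic controller cancels either drift, while one controller state suffices to cancel both. For the nilpotent approximation $\dot z=y_1u_2$ of the second equation, no finite number of states suffices.

Memoryless analytic cancellation with $\kappa\not\equiv0$ is possible exactly when $\kappa=Ce^{a\cdot y}$, $a\in\mathbb R^2\setminus\{0\}$. For $\dot z=e^{y_1}u_2$, the mechanism is explicit: if $u_2=\dot\beta(t)+\beta(t)u_1$, then $z-e^{y_1}\beta(t)$ is constant.

## 4 Conclusions

For the plants and periodic regimes considered here, the possibility of keeping the free variables bounded depends on the regularity of the controller. Sequential $C^\infty$ dithers achieve it without a model. With two inputs, analytic controllers achieve it only under condition (4), which excludes the Brockett integrator. The negative results do not cover quasi-periodic or decaying dithers, neutrally stable controller states, or measurements of $z$. A classification for $m\ge3$ remains open, as does an analogue of Theorem 3 with redundant inputs.

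## Appendix A. The geometry of analytic regimes

Fix an analytic controller and a branch, and omit the index $J$. Along the regime, let $A(t)$ be the Jacobian of the right-hand side of (3), $\Phi(t,\tau)$ its transition matrix, and $B(t)=\partial_cF$. Let $E\xi=y$. The derivative of the regime in the direction $q\in C^\infty(\mathbb R^m)$ is
$$\delta_q\xi(t)=\int_{-\infty}^t\Phi(t,\tau)B(\tau)\,q(y(\tau))\,d\tau .\tag{9}$$
The controller measures only the cost. By local uniqueness,
$$\xi_{J(\cdot-v)}=\xi_J+(v,0)\qquad\text{for small }v\in\mathbb R^m.\tag{10}$$
Hence $q\mapsto\delta_qy(0)$ has rank at least two. In particular, $y$ is not constant, since otherwise (9) would have rank at most one.

Suppose that $J$ is analytic, so that $y$ is analytic. The orthogonal projection $\Pi(t)$ onto $\dot y(t)^\perp$ extends analytically through each zero $t_0$ of $\dot y$, as one sees by factoring a power of $t-t_0$ out of $\dot y$. Define the normal variation and its kernel by
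$$e_q(t)=\Pi(t)\,\delta_qy(t)=\int_{-\infty}^tH(t,\tau)\,q(y(\tau))\,d\tau,\qquad H(t,\tau)=\Pi(t)E\Phi(t,\tau)B(\tau).\tag{11}$$
The kernel is analytic on $\mathbb R^2$, and the rank condition gives $H\not\equiv0$.

The main difficulty is that $y$ may pass through the same arc several times. A change of the cost then acts on all these passes together.

Let $\Gamma=y(\mathbb R)$. An embedded open analytic arc $\gamma$, relatively open in $\Gamma$, is called *plain* if $y^{-1}(\gamma)$ consists, modulo $T$, of finitely many intervals, each mapped diffeomorphically onto $\gamma$. These intervals are the *passages* of $\gamma$. Two passages $I,I'$ are related by an analytic *transition* $\phi:I\to I'$ with $y\circ\phi=y$. The *index* of an oriented plain arc is the number of its passages in one period, counted with orientation signs.

All but finitely many points of $\Gamma$ lie on plain arcs. Indeed, the compact analytic set $\{(t,t'):y(t)=y(t')\}\subset(\mathbb R/T\mathbb Z)^2$ has finitely many isolated points. Remove from $\Gamma$ their images and the images of the zeros of $\dot y$. Any two local pieces of the curve through a remaining point are regular analytic arcs whose intersections accumulate there. Such arcs coincide near that point.

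If $I$ is a passage of $\gamma$ and $\chi\in C_c^\infty(I)$, we can choose a smooth $q_\chi$ with $q_\chi\circ y=\chi$ on $I$ and $q_\chi=0$ on $\Gamma\setminus\gamma$.

**Lemma 1.** *Let $I=(t_1,t_2)$, let $N$ be analytic on $I\times I$, and let $a$ be any function on $I$. If the operator $\chi\mapsto a(t)\chi(t)+\int_{t_1}^tN(t,\tau)\chi(\tau)\,d\tau$ has finite rank on $C_c^\infty(I)$, then $N\equiv0$.*

**Proof.** Otherwise, for every $l$ there are points $\tau_1<s_1<\dots<\tau_l<s_l$ in $I$ with $N(s_i,\tau_i)\ne0$. Apply the operator to narrow nonnegative bumps at the points $\tau_i$, and evaluate at the points $s_j$. The resulting $l\times l$ matrix is triangular with nonzero diagonal. $\square$

**Lemma 2.** *There is a dense set of analytic costs in $\mathcal U$, called tame, for which every transition $\phi:I\to I'$ satisfies*
$$e_q\circ\phi=e_q\quad\text{for all }q,\qquad H(\phi(t),\phi(\tau))\,\phi'(\tau)=H(t,\tau)\quad\text{on }I\times I .\tag{12}$$

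**Proof.** Polynomials are dense, so fix a polynomial $J_0\in\mathcal U$. Enumerate the monomials as $q_1,q_2,\dots$, and put $J_\lambda=J_0+\sum_j\lambda_jq_j$ with $|\lambda_j|\le\epsilon_j$. If the $\epsilon_j>0$ are small enough, all $J_\lambda$ are entire and lie in a prescribed neighborhood of $J_0$. Give the compact set of parameters the product of the uniform probability measures.

Call $\lambda$ *$j$-bad* if there are $t,t'$ such that $y(t)=y(t')$, the vectors $\dot y(t),\dot y(t')$ are nonzero and parallel, and $\delta_{q_j}y(t)-\delta_{q_j}y(t')$ is not parallel to them. The $j$-bad set is the projection of a $\sigma$-compact set, so it is measurable.

Fix all parameters except $\lambda_j$, and put $D(\lambda_j,t,t')=y(t)-y(t')$. At a bad triple, there is a projection $\pi$ onto a coordinate plane for which $\pi\partial_{\lambda_j}D$ and $\pi\partial_tD$ are independent. The triple thus lies on the one-dimensional manifold of regular zeros of $\pi D$. It is a critical point of the function $\lambda_j$ on this manifold, because $\partial_tD$ and $\partial_{t'}D$ are parallel. By Sard's theorem, the bad values of $\lambda_j$ form a null set.

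By Fubini's theorem, almost every $\lambda$ is not $j$-bad for any $j$. For these $\lambda$, the first identity in (12) holds for monomials. By (11) and uniform approximation on $\Gamma$, it holds for all $q$.

Now take $q=q_\chi$ and $I=(t_1,t_2)$. Apply variation of constants from $t_1$ and from the corresponding endpoint of $I'$. Up to operators of finite rank in $\chi$, the functions $e_q(t)$ and $e_q(\phi(t))$ equal
$$\int_{t_1}^tH(t,\tau)\chi(\tau)\,d\tau\qquad\text{and}\qquad\int_{t_1}^tH(\phi(t),\phi(\tau))\,\phi'(\tau)\chi(\tau)\,d\tau ,$$
for either sign of $\phi'$. Lemma 1, applied to each component of the difference, gives the second identity. $\square$

The next lemma says that a tame regime cannot retrace itself completely. The idea is to express a contraction rate as the integral of a one-form along $\Gamma$.

**Lemma 3.** *For a tame cost, some plain arc has nonzero index.*

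**Proof.** Let $\mathcal S$ be the span of the components of all the functions $H(\cdot,\tau)$, $\tau\in\mathbb R$. By (11), it is a space of analytic functions of finite dimension $s\ge1$, and its elements tend to zero as $t\to+\infty$. Since $H(t+T,\tau)=H(t,\tau-T)$, the shift by $T$ is an automorphism of $\mathcal S$. Its powers tend to zero, so its determinant $d_0$ satisfies $0<|d_0|<1$.

Let $W\not\equiv0$ be the Wronskian of a basis of $\mathcal S$, and put
$$w(t)=\log|W(t)|-\tfrac{s(s-1)}2\log\|\dot y(t)\| .$$
Then $w(t+T)-w(t)=\log|d_0|<0$.

By analyticity, $\mathcal S$ is already spanned when $\tau$ ranges over any interval. Hence (12) shows that $\mathcal S\circ\phi=\mathcal S|_I$ for every transition $\phi:I\to I'$. The change of variables formula for Wronskians gives $(\phi')^{s(s-1)/2}\,W\circ\phi=\text{const}\cdot W$. Since $\|\dot y\circ\phi\|\,|\phi'|=\|\dot y\|$, the function $w\circ\phi-w$ is constant. Therefore the form $\dot w\,dt$ and the ratio $|\dot w|/\|\dot y\|$ are invariant under all transitions.

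Suppose that all indices vanish. Split $\Gamma$, apart from finitely many points, into countably many Borel pieces contained in plain arcs. The contributions of the passages over each piece cancel, so
$$\int_{\mathbb R/T\mathbb Z}\dot w\;\mathbf 1\{|\dot w|\le R\|\dot y\|\}\,dt=0\qquad\text{for every }R>0.\tag{13}$$

There are finitely many zeros $t_0$ of $W$ or $\dot y$ per period. Near each, $w=l\log|t-t_0|+w_0$ with $l\in\mathbb Z$ and $w_0$ analytic. If $l=0$, then $\dot w$ is bounded there. If $l\ne0$, then $|\dot w|/\|\dot y\|$ equals $|t-t_0|^{-j}$ times a positive analytic function, with $j\ge1$. In that case, the cutoff removes an interval $(t_0-a_R,t_0+b_R)$ with $a_R,b_R\to0$ and $a_R/b_R\to1$.

Thus, as $R\to\infty$, the integral in (13) tends to the principal value of $\int\dot w\,dt$ over a period. This value is $\log|d_0|\neq0$, a contradiction. $\square$

**Proof of Corollary 1.** So far, (10) was used only to obtain the rank condition. Hence Lemmas 2 and 3 apply. For a tame cost, a suitable smooth one-form supported near an arc of nonzero index has nonzero integral along $y$. Approximating it uniformly on $\Gamma$ gives a polynomial $h$ with $\Delta_h(J)\ne0$. This inequality persists for nearby costs. $\square$

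Define the $T$-periodic row vector $p$ by
$$p(\tau)v=\int_\tau^\infty\omega_{y(t)}\big(E\Phi(t,\tau)v,\dot y(t)\big)\,dt .$$
It is the unique periodic solution of
$$\dot p=-pA-\omega_y(E\,\cdot\,,\dot y).\tag{14}$$

**Lemma 4.** *Suppose that $\Delta_h\equiv0$ on $\mathcal U$. Then every partial derivative of $h$, of any order, also has zero drift on $\mathcal U$. Moreover, $p(\tau)B(\tau)=0$ for all $\tau\in\mathbb R$ and $J\in\mathcal U$.*

**Proof.** By (10), $\int_0^Th(y+v)\dot y\,dt=0$ for small $v$. Differentiation in $v$ gives the first assertion.

By continuity, it suffices to prove the second for tame $J$. Differentiating the drift and integrating by parts gives
$$\int_0^T\omega_y(e_q,\dot y)\,dt=0\qquad\text{for all }q.\tag{15}$$
Take a plain arc of nonzero index and one of its passages $I$. Let $\chi\in C_c^\infty(I)$ satisfy
$$\int\Phi(0,\tau)B(\tau)\chi(\tau)\,d\tau=0,\tag{16}$$
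and put $q=q_\chi$. Then $\int_IH(t,\tau)\chi(\tau)\,d\tau=0$ for all $t$. For any other passage $I'\subset\mathbb R$ of this arc, (12) gives $\int_{I'}H(t,\tau)q(y(\tau))\,d\tau=0$ for $t\in I'$. By analyticity, this holds for all $t$.

Thus completed passages contribute nothing to (11). It follows that $e_q$ vanishes outside the passages. On $I$, it equals
$$\tilde e(t)=\int_{-\infty}^tH(t,\tau)\chi(\tau)\,d\tau,$$
a function that vanishes outside $I$. By (12), each passage contributes to (15) the same amount as $I$, multiplied by its relative orientation. Since the index is nonzero,
$$0=\int_{\mathbb R}\omega_y(\tilde e,\dot y)\,dt=\int p(\tau)B(\tau)\chi(\tau)\,d\tau .$$

This holds for all $\chi$ satisfying (16). Hence $p(\tau)B(\tau)=p_0\Phi(0,\tau)B(\tau)$ on $I$ for a constant row $p_0$, and the identity extends to $\mathbb R$ by analyticity. Its left side is periodic, while its right side tends to zero as $\tau\to-\infty$. Both sides therefore vanish. $\square$

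## Appendix B. Proof of Theorem 1

The set in question is open by continuity. If it is not dense, shrink $\mathcal U$ so that $\Delta_h\equiv0$. Some partial derivative of $h$, possibly $h$ itself, has constant nonzero curvature. By Lemma 4, it remains to prove the following statement.

**Lemma 5.** *If $\omega$ is constant and $\Delta_h\equiv0$ on $\mathcal U$, then $\omega=0$.*

**Proof.** We use the Hamiltonian form of the second variation, familiar from the theory of singular extremals [15]. Fix an analytic $J\in\mathcal U$, and put
$$\mathcal H=(P+h(y)E)\,F(t,\eta,J(y)),\qquad\mathcal G=(P+h(y)E)\,\partial_cF(t,\eta,J(y)).$$
By (14), the pair $(\xi,P)$ with $P=p-h(y)E$ is a periodic solution of $\dot\xi=\partial_P\mathcal H$, $\dot P=-\partial_\xi\mathcal H$.

Let $\mathcal A(t)$ be the matrix of the linearization along this solution, and $\Psi(t,\tau)$ its transition matrix. The latter preserves the form
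$$\Omega(X,X')=\delta P\,\delta\xi'-\delta P'\,\delta\xi,\qquad X=(\delta\xi,\delta P).$$
The matrix $\Psi(T,0)$ is block triangular. Its eigenvalues are the multipliers of the regime and their reciprocals, so none equals $1$. Put $\mathcal B(t)=(\partial_P\mathcal G,-\partial_\xi\mathcal G)$.

Replacing $J$ by $J+\epsilon q$ adds $\epsilon q(y)\mathcal G+O(\epsilon^2)$ to $\mathcal H$. By Lemma 4, $\mathcal G=pB=0$ along the solution, so the term containing $\nabla q$ drops out of the variational equation. The derivative $X_q$ of $(\xi,P)$ is therefore the periodic solution of
$$\dot X=\mathcal AX+\mathcal B\,q(y).$$
The identity $pB=0$ holds for all nearby costs. Differentiating it gives
$$\Omega\big(X_q(t),\mathcal B(t)\big)+(p\,\partial_c^2F)(t)\,q(y(t))=0 .$$

Take $q=q_\chi$ on a passage $I$, and apply variation of constants and Lemma 1. We get $\Omega(\Psi(t,\tau)\mathcal B(\tau),\mathcal B(t))=0$ on $I\times I$, and hence on $\mathbb R^2$. Thus $\Omega$ vanishes on the space
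$$\mathcal R=\operatorname{span}\{\Psi(0,\tau)\mathcal B(\tau):\tau\in\mathbb R\}.$$
Since $\Psi(T,\tau)\mathcal B(\tau)=\Psi(0,\tau-T)\mathcal B(\tau-T)$, this space is invariant under $\Psi(T,0)$. Consequently,
$$X_q(0)=\big(I-\Psi(T,0)\big)^{-1}\int_0^T\Psi(T,\tau)\mathcal B(\tau)\,q(y(\tau))\,d\tau\in\mathcal R\qquad\text{for all }q .$$

Now translate the cost by a vector $v$, which corresponds to $q=-\partial_vJ$. By (10), this changes neither $A$ nor $\dot y$. Since $\omega$ is constant, it does not change $p$ either. Hence
$$X_{-\partial_vJ}=\big((v,0),\,-(\partial_vh)E\big).$$
For any $v,w\in\mathbb R^m$, we conclude that $0=\Omega\big(X_{-\partial_vJ}(0),X_{-\partial_wJ}(0)\big)=-\omega(v,w)$. $\square$

## Appendix C. Proof of Theorem 2

### C.1 Necessity

Suppose that $\Delta_h\equiv0$ on $\mathcal U$. By Lemma 4, each $\varphi\in V_\kappa$ is the curvature of a plant with zero drift on $\mathcal U$. Lemma 5 gives $1\notin V_\kappa$.

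Put $n(t)v=\det(Ev,\dot y(t))$ and $N(t,\tau)=n(t)\Phi(t,\tau)B(\tau)$. By Lemma 4,
$$\int_\tau^\infty\varphi(y(t))\,N(t,\tau)\,dt=0\qquad\text{for all }\tau\in\mathbb R,\ \varphi\in V_\kappa,\ J\in\mathcal U.\tag{17}$$
Fix an analytic $J$, so that $N=\det(H,\dot y)\not\equiv0$. Let $\mathcal Z$ be the space of analytic $T$-periodic functions $f$ with $\int_\tau^\infty f(t)N(t,\tau)\,dt\equiv0$.

*The space $\mathcal Z$ has dimension at most $k+1$.* Write $N=(t-\tau)^jN_1$, where $N_1$ is analytic and $N_1(t_0,t_0)\ne0$ for some $t_0$. Then $B(t_0)\neq0$. For $f\in\mathcal Z$, the row
$$p_f=\int_{t_0}^\infty f(t)\,n(t)\Phi(t,t_0)\,dt$$
annihilates $B(t_0)\in\mathbb R^{k+2}$, so it lies in a space of dimension $k+1$. If $p_f=0$, then $\int_\tau^{t_0}f(t)N(t,\tau)\,dt=0$ for all $\tau<t_0$. For $f\not\equiv0$ and $\tau$ close to $t_0$, the integrand has a strict constant sign on $(\tau,t_0)$, which is impossible. Hence $f\mapsto p_f$ is injective.

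*The map $\varphi\mapsto\varphi\circ y$ from $V_\kappa$ to $\mathcal Z$ is injective.* Suppose that $\varphi\circ y\equiv0$. Write (17) for the cost $J+\epsilon q$ with $q$ polynomial, divide by $\epsilon$, and let $\epsilon\to0$. The uniform exponential decay of $\Phi$ justifies the limit, and we obtain $\nabla\varphi(y)\cdot\delta_qy\in\mathcal Z$. As $\mathcal Z$ is finite-dimensional, uniform approximation extends this inclusion to all smooth $q$.

Lemma 1, applied on a passage, and analyticity now give $\nabla\varphi(y(t))\cdot E\Phi(t,\tau)B(\tau)\equiv0$. We also have $\nabla\varphi(y)\cdot\dot y\equiv0$. Since $N\ne0$ on a dense set, it follows that $\nabla\varphi\circ y\equiv0$. The kernel of our map is thus closed under differentiation. All derivatives of $\varphi$ vanish at $y(0)$, so $\varphi=0$.

Together, these two facts prove (4).

### C.2 Sufficiency

Let $r=\dim V_\kappa$. It suffices to construct a controller of order $r-1$ with properties 2.1) and 2.2), since further states with $\dot\eta_j=-\eta_j$ can be appended.

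*An internal model.* The commuting operators $\partial_1,\partial_2$ on $V_\kappa$ have no common null vector, because $1\notin V_\kappa$. So $(0,0)$ is not a joint eigenvalue, and a generic real combination of them is invertible. After a rotation of coordinates, we may assume that $\partial_1$ is invertible on $V_\kappa$.

Let $\varphi$ be a column of basis functions of $V_\kappa$, and put $b=\varphi(0)$. Then $\varphi(y)=e^{y_1A_1+y_2A_2}b$, where $A_1,A_2$ commute and $A_1$ is invertible. The vectors $A_1^iA_2^jb$ span $\mathbb R^r$, since otherwise a nontrivial combination of the basis functions would have zero Taylor series. Consider
$$\dot y=u,\qquad\dot\zeta=-(u_1A_1+u_2A_2)\zeta+u_2b,\qquad\zeta\in\mathbb R^r.\tag{18}$$
Along its solutions,
$$\frac d{dt}\big(e^{y_1A_1+y_2A_2}\zeta\big)=\varphi(y)\,\dot y_2 .$$
The curvatures $\partial_1\varphi_j$ of the forms $\varphi_j\,dy_2$ span $V_\kappa$, and forms with equal curvature differ by an exact form. Hence every periodic solution of (18) has zero drift for every plant with curvature in $V_\kappa$.

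Let $X_1,X_2$ be the control vector fields of (18). They are bracket generating. Indeed, in the coordinates $(y,e^{y_1A_1+y_2A_2}\zeta)$, their iterated brackets include all the fields $(0,\partial_1^{i+1}\partial_2^j\varphi)$.

Choose a row $\ell$ with $\ell b=1$ and $a:=\ell A_1b\ne0$. Near $\zeta=0$, put
$$Y=\frac{X_2}{1-\ell A_2\zeta},\qquad X=X_1+(\ell A_1\zeta)\,Y .$$
Then $L_Y(\ell\zeta)=1$ and $L_X(\ell\zeta)=0$. Complete $\ell\zeta$ to linear coordinates $(\ell\zeta,\eta)$ on $\mathbb R^r$, and consider
$$\frac d{dt}(y,\zeta)=\dot\beta(t)\,Y+vX,\qquad v=v_0(t)+K(t)\eta+\delta\,g(t)J(y),\tag{19}$$
with periodic coefficients and a parameter $\delta>0$. The constraint $\ell\zeta=\beta(t)$ is invariant, and the fields do not depend on $y$. On this constraint, (19) defines a controller (2) of order $r-1$ with property 2.2).

It remains to obtain 2.1). We first choose piecewise continuous coefficients on three successive phases of unit length. Each phase begins and ends with $\beta=0$. Let $\mu>0$ be small.

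*Phase 1.* Take $\beta=0$, $K=0$, $v_0=2\pi\mu\cos2\pi t$ and $g=-\frac2\mu\sin2\pi t$. For $\delta=0$, the map of this phase is the identity. At $\zeta=0$ we have $X=\partial/\partial y_1$. Starting from $(y,0)$, the derivative of the final value of $y$ with respect to $\delta$, at $\delta=0$, is therefore
$$\big(-\partial_1J(y)+O(\mu),\ 0\big).$$

*Phase 2.* At $\zeta=0$, the pullback of $X$ by $e^{\beta Y}$ equals $X+\beta[Y,X]+O(\beta^2)$. Its $y$-component has the form $(1,M(\beta))$, where $M(0)=0$ and $M'(0)=a$. Take $v_0=0$, $K=0$ and $g=\frac4{a\mu}\cos4\pi t$, and define $\beta(t)$ by
$$M(\beta(t))=a\mu\sin2\pi t .$$
For $\delta=0$, the map of this phase is again the identity. The solution from $(y,0)$ has $y$-component $\hat y(t)=y+(0,\mu\sin2\pi t+O(\mu^2))$. The derivative of its final value with respect to $\delta$ is
$$\int_0^1g(t)J(\hat y(t))\,(1,\ a\mu\sin2\pi t)\,dt=\big(O(\mu),\ -\mu\,\partial_2J(y)+O(\mu^2)\big).$$

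*Phase 3.* This phase damps $\eta$ and is omitted if $r=1$. Take $g=0$. Following the idea of Coron's return method [16], we linearize along a retraced path.

We use Krener's theorem [17] in the following form. For a bracket-generating family on $\mathbb R^d$ and any initial point, there is an arbitrarily short concatenation of $d$ forward integral curves whose endpoint has rank $d$ as a function of the $d$ durations. Apply it to $\{Y+X,\,Y-X\}$ at $(0,0)$. Run the resulting path in the first half of the phase and retrace it in the second. This defines $\beta(t)$, an input $v^0(t)$ and a trajectory $\eta^0(t)$, with $\dot\beta\ne0$ almost everywhere. The open-loop map of the phase is the identity.

The linearization in $(y,\eta)$ along this path is controllable by the single input $v$. To see this, let an adjoint covector $\pi(t)$ of the open-loop $(y,\zeta)$-system annihilate $X$ throughout. Then
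$$0=\tfrac d{dt}(\pi X)=\dot\beta\,\pi[Y,X],\qquad\text{and so}\qquad\tfrac d{dt}(\pi Y)=v^0\,\pi[X,Y]=0 .$$
Subtracting a multiple of the constant adjoint covector $(0,\ell)$, we obtain one that annihilates both $X$ and $Y$ along the path. It is zero by the rank condition. Hence the reachable subspace of the linearization is the whole kernel of $(0,\ell)$, as claimed.

Choose a piecewise continuous row $U(t)$ such that, for each $\eta_0$, the input $U(t)\eta_0$ steers the linearization from $0$ to $(0,-\eta_0)$. With initial state $(0,\eta_0)$ and input $\sigma U(t)\eta_0$, write its $\eta$-component as $Z(t)\eta_0$. For small $\sigma\in(0,1)$, the matrix $Z(t)$ is invertible throughout the phase. Put
$$K=\sigma UZ^{-1},\qquad v_0=v^0-K\eta^0 .$$
The map of Phase 3 then fixes every point $(y,0)$ and has derivative $\operatorname{diag}(I,(1-\sigma)I)$ there.

*The regime.* The full period map is smooth in $(y,\eta,\delta)$ and has the form
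$$y\mapsto y+\delta\bar F(y)+O(\|\eta\|^2+\delta\|\eta\|+\delta^2),\qquad\eta\mapsto(1-\sigma)\eta+O(\delta+\|\eta\|^2).$$
Here $\bar F=-D(\nabla J+O(\mu))$ in $C^1$, with $D=\operatorname{diag}(1,\mu)$. Fix $\mu$ so small that, for every $J\in\mathcal J$, the field $\bar F$ has a zero close to the origin at which $D^{-1}\bar F'+\bar F'^\top D^{-1}<0$. Then $\bar F'$ is Hurwitz at that zero.

For small $\delta$, the second fixed-point equation gives $\eta=O(\delta)$. The first, divided by $\delta$, becomes $\bar F(y)+O(\delta)=0$, and is solvable by the implicit function theorem. The Jacobian at the fixed point is
$$\begin{pmatrix}I+\delta\bar F'+O(\delta^2)&O(\delta)\\O(\delta)&(1-\sigma)I+O(\delta)\end{pmatrix}.$$
Its eigenvalues are $1+\delta\lambda_i(\bar F')+o(\delta)$ and $1-\sigma+o(1)$, so they lie in the open unit disk. These estimates are uniform on the compact set $\mathcal J$. If $\mu$, $\delta$ and the path of Phase 3 are small enough, the periodic solution satisfies $\|y(t)\|<\rho$.

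Finally, approximate $\dot\beta,v_0,K,g$ in $L^1$ by trigonometric polynomials, keeping $\dot\beta$ of zero mean. System (19) is affine in these coefficients, so the period maps converge in $C^1$, uniformly for $J\in\mathcal J$. The stable fixed points and the bound on $y$ therefore persist. The resulting controller is analytic. It retains property 2.2), which depends only on the form of (19). Translating $y$ gives 2.1) for every $y^*$. $\square$
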